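# Optimal online interpolation using forward passes in over-parameterised linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forward-mode automatic differentiation allows a model to be updated online without backpropagation. The number $\ell$ of forward passes per round then controls the tracking error. We determine the optimal trade-off for a model that is linear in its $m\ge n$ parameters and is fitted to a sliding window of $n$ samples, with one new sample per round. The solver sees the data only through passes over the whole window, each returning the residual and directional derivative of every sample. With exact passes, $O(\log n)$ passes per round keep the loss at zero after a start-up period, on every fixed stream with full-rank windows. On Gaussian data, every randomised method needs $\Omega(\log n)$. When the passes carry Gaussian noise of level $\sigma$, the optimal median loss on Gaussian data is $\sigma^{\Theta(\min\{1,\,\ell\log\ell/\log n\})}$ as $\sigma\to0$, for every $\ell$ above an absolute constant.

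## 1 Introduction

A forward pass through a model $\mathcal F:\mathbb R^m\to\mathbb R^n$ takes a point $x$ and a direction $v$, and returns $\mathcal F(x)$ and $D\mathcal F(x)v$. The forward gradient method (Baydin et al., 2022) draws $v$ at random, reduces these outputs to a directional derivative of the loss, and moves along $v$.

Mafakheri, Shames and Manton (2022) studied this method for time-varying costs. Their motivating problem is an over-parameterised model that must fit the latest $n$ samples of a stream, with time for only $\ell$ passes between arrivals. For $\beta$-smooth costs that satisfy the Polyak-Łojasiewicz (PL) condition with constant $\mu$ and drift by at most $\eta$ per round, their bound on the limiting gap scales as $\eta m\beta/(\mu\ell)$. They propose $\ell$ as the design parameter that exchanges computation for accuracy.

We ask what the best possible exchange is in that motivating problem. We take the model to be linear in its parameters, as it is in their numerical example:

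$$\mathcal L_k(x)=\frac12\sum_{i\in W_k}\big(\langle a_i,x\rangle-b_i\big)^2,\qquad W_k=\{k-n+1,\dots,k\}.\tag{1}$$

For a linearised network, $a_i$ is a per-sample gradient, which a forward-mode solver sees only through inner products. We assume that

- the stream does not depend on the solver's random choices;
- the solver may use the per-sample outputs of each pass;
- cost is the number of passes over the window, while memory and exact arithmetic are free.

Solving one such system from scratch takes $\Omega(n)$ passes, even when it is perfectly conditioned (Dereziński et al., 2026). A warm start with fresh random directions also takes $\Omega(n)$ (Section 5). Tracking turns out to be exponentially cheaper. Our contributions are as follows.

- With exact passes and full-rank windows, $8\log_2n$ passes per round give zero loss in every round after the first $n$ (Theorem 5). This count does not depend on $m$, the conditioning or the drift.
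- On Gaussian data, every method that keeps the loss at zero needs $\Omega(\log n)$ passes per round, however large $m$ is (Theorem 6).
- With noise level $\sigma\to0$ and $\ell\ge280$, the optimal median loss on Gaussian data is $\sigma^{\Theta(\alpha)}$ (Theorems 7 and 8), where
$$\alpha=\min\Big\{1,\frac{\ell\log(2\ell)}{\log n}\Big\}.\tag{2}$$

These results are specific to (1). They do not improve the bound of Mafakheri et al. for arbitrary PL costs observed through scalar derivatives.

Section 2 discusses related works and Section 3 sets up the model. Section 4 treats exact and noisy passes. Section 5 compares our method with forward gradients, and Section 6 concludes. The proofs for noisy passes are in the appendices.

## 2 Related works

*Forward gradients and time-varying costs:* Bos and Schmidt-Hieber (2023) and Dexheimer and Schmidt-Hieber (2024) bound the statistical risk of forward gradient descent in linear regression. The latter paper allows several updates per sample. Madden et al. (2020) prove upper and lower tracking bounds for methods that receive full gradients.

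*Static linear systems:* Our access model is that of transpose-free linear algebra (Halikias et al., 2026). Dereziński et al. (2026, Theorem 1.2) show that, for large $n$, halving the residual of an orthogonal $n\times n$ system requires $\lceil n/2\rceil$ products. Like them and Braverman et al. (2020), we use the fact that the unqueried part of a random matrix stays random. For (1) in this model, we know of no earlier method that maintains zero loss with $o(n)$ passes per round, and no per-round lower bound that grows with $n$.

*Dynamic problems:* Min et al. (2022) fit each new sample by moving orthogonally to the earlier ones, and Jiang et al. (2022) study the update time of dynamic regression. Both read the rows directly. Our schedule adapts geometric rebuilding (Bentley and Saxe, 1980; Overmars and van Leeuwen, 1981) and recursion over time intervals (Eppstein, 1994). Our lower bounds follow the plan of the information transfer method (Pătraşcu and Demaine, 2006; Clifford and Jalsenius, 2011), with linear dependence between queries in place of shared memory cells. Packing several directions into one query is related to compressed Jacobian evaluation (Curtis et al., 1974) and approximate bilinear algorithms (Bini, 1980). We combine it with classical iterative refinement.

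## 3 Notation and Preliminaries

Throughout, $m\ge n\ge8$ and $\ell\ge1$. Rounds are numbered $k=0,1,\dots$, and intervals are sets of integers. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $Y^+$ for the pseudo-inverse. The letters $c,C$ denote positive absolute constants.

Write $\mathcal L_k(x)=\frac12\|A_kx-\mathbf b_k\|^2$ and $z_i=(a_i,-b_i)$. For a set $S$ of samples, $Z_S$ is the matrix with rows $z_i$, $i\in S$. We abbreviate $Z_{W_k}=[A_k,-\mathbf b_k]$ to $Z_k$. In the *Gaussian stream*, the $z_i$ are independent $\mathcal N(0,I_{m+1})$ vectors.

### 3.1 Forward passes and PL condition

**Definition 1.** A *query* $u\in\mathbb R^{m+1}$ in round $k$ returns $Z_ku+\sigma\|u\|\xi$, where $\xi\sim\mathcal N(0,I_n)$ is fresh and $\sigma\in[0,1/2]$ is known. An *$\ell$-query method* makes at most $\ell$ queries in each round and then outputs $x_k$. It may be adaptive and randomised.

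A pass at $x$ in direction $v$ consists of the two queries $(x,1)$ and $(v,0)$. Conversely, a pass at $0$ in direction $v$ answers the query $(v,\omega)$ for any chosen $\omega$. Passes and queries are therefore equivalent up to a factor of two, and we count queries.

**Definition 2.** Round $k$ is *regular* if $\mu I\preceq A_kA_k^T\preceq\beta I$ and $\mathcal L_k(0)\le\Delta$, for given positive $\mu,\beta,\Delta$.

This is the tangent kernel condition of Liu et al. (2022). It makes $\mathcal L_k$ $\beta$-smooth and $\mu$-PL with minimum zero.

### 3.2 Reduction to a square system

Our methods draw a standard Gaussian matrix $E\in\mathbb R^{m\times n}$ and work in $\mathbb R^{n+1}$. They send a vector $u=(v,\omega)$ to the oracle as $(Ev,\omega)$, so they see the matrix $\bar Z_k=[A_kE,-\mathbf b_k]$. From a final vector $(v,\omega)$ they output $x_k=Ev/\omega$, or $0$ if $\omega=0$.

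**Lemma 3.** If $A_k$ has rank $n$, then $A_kE$ is almost surely invertible. Fix $p\in(0,1)$ and an interval of at most $2n$ rounds. There is $\Gamma\ge1$, polynomial in $m,\ell,\beta,1/\mu,\Delta,1/p$, such that the following hold with probability at least $1-p$.

(a) Every query $u$ in the interval has error at most $\Gamma\sigma\|u\|$.

(b) In every regular round of the interval, $\|\bar Z_k\|\le\Gamma$ and $\|(A_kE)^{-1}\|\le\Gamma$.

(c) In these rounds, a unit vector $w$ with $\|\bar Z_kw\|\le\delta\le1/(2\Gamma)$ gives an output with loss at most $8\Gamma^4\delta^2$.

*Proof.* We have $A_kE=(A_kA_k^T)^{1/2}G$ with $G$ an $n\times n$ standard Gaussian matrix. The quantity $\|G^{-1}\|_F^2$ is the sum of the inverse squared distances from each row to the span of the others. Each distance is distributed as $|\mathcal N(0,1)|$. This fact, Markov's inequality for $\|E\|_F^2$ and $\|\xi\|^2$, and a union bound give (a) and (b).

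For (c), write $w=(v,\omega)$. Then $\|v\|\le\Gamma(\delta+\Gamma|\omega|)$, so $1\le\|v\|+|\omega|\le\frac12+2\Gamma^2|\omega|$. The loss is at most $\delta^2/(2\omega^2)\le8\Gamma^4\delta^2$. ∎

In the proofs of upper bounds we use these coordinates and omit the bar.

### 3.3 What a method knows about a Gaussian stream

For lower bounds, we append $w_k=(x_k,1)/\|(x_k,1)\|$ to the queries of round $k$. Note that $\|Z_kw_k\|^2\le2\mathcal L_k(x_k)$. After rescaling and padding, each round has exactly $q=\ell+1$ queries, all of unit norm.

**Lemma 4.** On the Gaussian stream the following hold.

(a) Given the method's random seed and all responses so far, the $z_i$ are independent Gaussian vectors. The covariance of $z_i$ is $(I+\sigma^{-2}\sum uu^T)^{-1}$, summed over the queries made while $i$ was in the window. If $\sigma=0$, it is the projector onto the orthogonal complement of those queries.

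(b) Let $\Pi$ project onto the span of the $N$ queries in a fixed interval of rounds that begins no later than round $i$. Then $\mathbb E\|\Pi z_i\|^2\le N$.

*Proof.* Each query is determined by the seed and earlier responses. It gives a separate linear Gaussian observation of each row in the window, so (a) follows by induction.

For (b), condition on the seed, all noise vectors and all other samples. A query of the interval then depends on $z_i$ only through the inner products of $z_i$ with earlier queries of the interval. Apply Gram–Schmidt to the queries in order. Each new coordinate of $z_i$ is conditionally $\mathcal N(0,1)$, and there are at most $N$ of them. ∎

## 4 Tracking using forward passes

### 4.1 Exact interpolation

Over $L$ consecutive rounds, all but $O(L)$ samples of the window stay the same. The vectors in $\mathbb R^{n+1}$ that annihilate the unchanged samples form a space of dimension $O(L)$. Once that space is known, $O(L)$ queries reveal everything else that is needed. We maintain such a space at every time scale.

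**Theorem 5.** There is a method with at most $8\log_2n$ queries per round that has the following properties.

(a) If $\sigma=0$ and every $A_k$ has rank $n$, then almost surely $\mathcal L_k(x_k)=0$ for all $k\ge n$.

(b) If round $k\ge n$ is regular and $\sigma\le1/\Lambda$, then $\mathcal L_k(x_k)\le\Lambda\sigma^2$ with probability at least $1-p$. Here $\Lambda$ is polynomial in $m,\beta,1/\mu,\Delta,1/p$.

*Proof.* **The schedule.** We describe it for any integer $K\ge2$, since Appendix A uses it again. Put $L_j=2K^j$, and let $H$ be the least integer with $4L_H>n$. Then $H\ge1$ and $8K^{H-1}\le n$.

For $0\le j<H$, there is a *job* of level $j$ for each multiple $t$ of $L_j$ with $t\ge L_{j+1}+\dots+L_{H-1}$. It works in rounds $[t,t+L_j)$. Its *lifetime* is $[t-L_j,t+3L_j)$, and its *core*

$$\mathcal C=[t+3L_j-n,\ t-L_j]$$

consists of the indices that lie in $W_k$ throughout the lifetime. Each round $k\ge n$ also has an *output job*, of level $-1$ and with core $W_k$. Level $H$ contains only the *root*, which has empty core and does no work.

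The *parent* of a job of level $j$ is the last job of level $j+1$ to finish before it starts, or the root if $j=H-1$. Parents exist by the choice of starting times and because $L_0+\dots+L_{H-1}\le n/2$.

A child works within the third quarter of the lifetime of a non-root parent. Since $K\ge2$, its lifetime lies inside the parent's, so its core contains the parent's core. Let $J$ be the difference between these cores. For a given job of level $j$, we index the job and its ancestors by their levels. Thus $J_j,\dots,J_{H-1}$ partition its core.

Each job stores a matrix $B$ with $n+1-|\mathcal C|$ columns. This number is $4L_j$ for $0\le j<H$ and is $1$ for an output job. The root stores $I_{n+1}$, which has at most $4L_H$ columns.

**The method.** Take $K=2$. A job of level $j$ queries the columns of its parent's matrix $B_{j+1}$, spread evenly over its working rounds. Let $Y_j$ consist of rows $J_j$ of the responses. The kernel of $Y_j$ has dimension at least $n+1-|\mathcal C_j|$. Choose $N_j$ with that many orthonormal columns in the kernel, and set $B_j=B_{j+1}N_j$. The final vector is $w=B_{-1}$.

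Each level, including level $-1$, makes at most $8$ queries per round. The total is at most $8(H+1)\le8\log_2n$.

Every $B_j$ has orthonormal columns. For each $-1\le r<H$ we can therefore write $w=B_{r+1}N_r\gamma$ with $\|\gamma\|=1$. Hence

$$Z_{J_r}w=(Z_{J_r}B_{r+1}-Y_r)N_r\gamma.$$

If $\sigma=0$, this gives $Z_kw=0$. The last coordinate of $w$ is nonzero because $A_kE$ is invertible, which proves (a).

In general, all the queries involved lie in the last $n$ rounds. Lemma 3(a) gives $\|Z_{J_r}w\|\le\sqrt{n+1}\,\Gamma\sigma$, so $\|Z_kw\|\le(n+1)\Gamma\sigma$. Lemma 3(c) now proves (b). ∎

The next result shows that work at every time scale is unavoidable.

**Theorem 6.** Let $\sigma=0$. Suppose that, on the Gaussian stream, an $\ell$-query method has $\Pr\{\mathcal L_k(x_k)=0\}\ge1/2$ in each of $2n$ consecutive rounds. Then $\ell+1\ge(\log_2n)/131$.

*Proof.* Let the rounds be $(t_0,t_0+2n]$. For a query $u$ in round $k$, let $\delta(u)$ be the least $\delta\ge0$ such that $u$ lies in the span of the earlier queries from rounds $[k-\delta,k]$. Put $\delta(u)=\infty$ if there is none.

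**One block.** Fix $t\in[t_0,t_0+n)$ and a power of two $L\ge1$ with $5qL\le n$. Let $V$ be the span of the queries in the block $(t,t+L]$. Let $d_j(t,L)$ count the queries of the block whose round $k$ satisfies

$$t-2^jL<k-\delta(u)\le t.\tag{3}$$

Let $g$ be the number of rounds in the block with zero loss. We show that, almost surely,

$$\sum_{j\ge0}2^{-j}d_j(t,L)\ge g/4.\tag{4}$$

Let $j^*$ be least with $2^{j^*-1}>q$, so $2^{j^*}\le4q$. Put $S_0=(t-L,t]$ and $S_j=(t-2^jL,t-2^{j-1}L]$ for $1\le j\le j^*$. These samples remain in the window throughout the block. Define

$$O_j=S_j\cup\dots\cup S_{j^*},\qquad\Psi_j=\dim(V\cap\ker Z_{O_j}),\qquad\Psi_{j^*+1}=\dim V.$$

First, $\Psi_0\ge g$. Indeed, each $w_k$ with zero loss lies in $V\cap\ker Z_{O_0}$. Almost surely $\langle z_{k+1},w_k\rangle\ne0$, whereas $z_{k+1}$ is orthogonal to every later zero-loss vector of the block. These $g$ vectors are therefore linearly independent.

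Second, almost surely,

$$\Psi_{j+1}<|S_j|\quad\Longrightarrow\quad\Psi_j\le d_j.\tag{5}$$

To see this, add the queries of the block one at a time. Let $V'$ be their span just before $u$ is added. The dimension of $V'\cap\ker Z_{O_j}$ grows by at most one, and only if $u\notin V'$ and $Z_{O_j}u\in Z_{O_j}V'$.

Suppose $u\notin V'$ and $u$ is not counted by $d_j$. Then $u$ is outside the span of all earlier queries made after round $t-2^jL$. By Lemma 4(a), $Z_{S_j}u$ has a density given the past and $Z_{O_{j+1}}u$. The condition $Z_{O_j}u\in Z_{O_j}V'$ confines it to an affine space determined by these data, of dimension at most $\dim(V'\cap\ker Z_{O_{j+1}})$. When that number is below $|S_j|$, the condition has probability zero. That number is at most $\Psi_{j+1}$, so (5) follows.

If $d_j\ge|S_{j-1}|$ for some $1\le j\le j^*$, then $2^{-j}d_j\ge L/4$ and (4) holds. Otherwise, start from $\Psi_{j^*+1}\le qL<|S_{j^*}|$ and apply (5) downwards. This gives $d_0\ge\Psi_0\ge g$, so (4) holds again.

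**All blocks.** Fix $j$ and a query with $0<\delta=\delta(u)<\infty$. Condition (3) requires $L>2^{-j-1}\delta$, and then holds for at most $\min\{L,\delta\}$ values of $t$. The contribution of this query to $\sum_L\sum_t d_j(t,L)/L$ is thus at most

$$\sum_{L>2^{-j-1}\delta}\min\{1,\delta/L\}\le j+3.$$

There are $2nq$ queries, and $\sum_j2^{-j}(j+3)=8$. Hence

$$\sum_L\sum_t\frac1L\sum_j2^{-j}d_j(t,L)\le16nq.$$

By (4) and $\mathbb Eg\ge L/2$, each value of $L$ contributes at least $n/8$ in expectation. There are at least $\log_2(n/(5q))$ values. So $\log_2n\le128q+\log_2(5q)\le131q$. ∎

### 4.2 Tracking with noisy passes

With fewer than order $\log n$ queries, several time scales must share a query. We give their directions geometrically decreasing weights. For the samples relevant to one scale, the heavier terms are already known and can be subtracted, while the lighter terms are a small perturbation. This uses up precision, part of which can be recovered by iterative refinement. Recall $\alpha$ from (2).

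**Theorem 7.** Let $\ell\ge280$ and $p\in(0,1)$. There are $\Lambda,\sigma_0>0$, depending only on $m,n,\ell,\mu,\beta,\Delta,p$, and an $\ell$-query method with the following property. If $0<\sigma\le\sigma_0$, $k\ge2n$, and the rounds in $(k-2n,k]$ are regular, then

$$\Pr\{\mathcal L_k(x_k)\le\Lambda\sigma^{c\alpha}\}\ge1-p.$$

The matching lower bound holds at every positive noise level and does not involve $m$.

**Theorem 8.** Let $0<\sigma\le1/2$. Suppose that, on the Gaussian stream, an $\ell$-query method has $\Pr\{\mathcal L_k(x_k)\le\epsilon\}\ge1/2$ in each of $n$ consecutive rounds. Then

$$\epsilon\ge\frac{\sigma^{C\alpha}}{7(\ell+1)n^{40}}.$$

Let $\epsilon^*(\sigma)$ be the optimal median loss on the Gaussian stream. That is, it is the infimum of those $\epsilon$ for which some $\ell$-query method has $\Pr\{\mathcal L_k(x_k)\le\epsilon\}\ge1/2$ for all large $k$.

**Corollary 9.** For all $m\ge n\ge8$ and $\ell\ge280$, and all $\sigma>0$ that are sufficiently small in terms of $m,n,\ell$,

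$$\sigma^{C\alpha}\le\epsilon^*(\sigma)\le\sigma^{c\alpha}.$$

*Proof.* Gaussian windows have full rank almost surely. By stationarity, there are $\mu,\beta,\Delta$ for which any given $2n$ consecutive rounds are all regular with probability at least $3/4$. Apply Theorem 7 with $p=1/4$, and Theorem 8. For small $\sigma$, halving $c$ and doubling $C$ absorbs the prefactors. ∎

**Remark 10.** On Gaussian data, with success probability $1/2$ per round, three accuracy targets have three different costs.

| Target | Queries per round |
|---|---|
| Any prescribed positive loss, with exact passes | $\Theta(1)$ |
| Loss $\sigma^{c}$ as $\sigma\to0$, with $c$ as in Corollary 9 | $\Theta(\log n/\log\log n)$ |
| Zero loss, with exact passes | $\Theta(\log n)$ |

The first row follows by adding a sufficiently small artificial noise and applying Theorem 7 with $\ell=280$.

**Remark 11.** We do not estimate $\Lambda$ and $\sigma_0$ in Theorem 7, so that result is asymptotic. Theorems 5(b) and 8 already apply at inverse polynomial noise. For example, if $\sigma\le n^{-100}$, then Theorem 8 shows that median loss $\sigma$ requires $\ell=\Omega(\log n/\log\log n)$.

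## 5 Illustrative example

Consider a method that chooses $x_k$ in $x_{k-1}+\operatorname{range}(U)$, where $U$ has $\ell\le n$ fresh standard Gaussian columns. This includes $\ell$ forward gradient steps with arbitrary step sizes.

In a regular round, put $\Sigma=A_kA_k^T$ and $\rho=A_kx_{k-1}-\mathbf b_k$. Then $A_kU=\Sigma^{1/2}G$ with $G$ standard Gaussian, and

$$2\mathcal L_k(x_k)\ge\mu\operatorname{dist}\big(\Sigma^{-1/2}\rho,\operatorname{range}G\big)^2.$$

The range of $G$ is a uniformly random $\ell$-dimensional subspace. Averaging over $U$ gives

$$\mathbb E_U\,\mathcal L_k(x_k)\ge\frac\mu\beta\Big(1-\frac\ell n\Big)\mathcal L_k(x_{k-1}).$$

Take $n=2^{20}$, $\mu=\beta$ and $160$ exact passes per round. In expectation, such a method removes less than $0.02\%$ of the loss in a round. With the same budget, the method of Theorem 5 has zero loss in every round after its start-up period.

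## 6 Conclusion

For linear sliding-window problems, we have determined up to absolute constants both the number of forward passes needed for exact interpolation and the optimal exponent of the loss under small noise. The saving over forward gradients comes from reusing directions at many time scales, and the lower bounds show that this reuse is necessary.

Our methods store order $mn$ numbers, far more than a forward gradient method. Our cost measure charges for each direction, so it does not describe systems in which a pass on one sample costs $1/n$ of a pass on the window. Limited memory and upper bounds for nonlinear models remain open.

## Appendix A. Proof of Theorem 7

Use the schedule of Theorem 5 with $K=\lfloor\ell/70\rfloor\ge4$, and put $\theta=\sigma^{1/(2H+K)}$. Then $\sigma\theta^{-2j}\le\theta^K$ for all $j\le H$.

We start a new copy of the method every $n$ rounds. Each copy runs for $2n$ rounds and supplies the outputs in its second half. It suffices to analyse one copy with $35K$ queries per round, up to round $k$, on the event of Lemma 3.

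Below, $O(\cdot)$ bounds a norm for all sufficiently small $\theta$, with constants depending only on $n,\ell,\Gamma$. The number of steps in a copy is bounded in terms of $n$ and $\ell$, so these constants may grow from step to step.

We need one more property of the schedule:

$(*)$ If a job of level $j$ is working in some round, its core is contained in the core of every job of level $0\le r<j$ whose lifetime contains that round.

Indeed, the first lifetime extends at least $L_j$ rounds on both sides of the current round. The second has length $4L_r\le L_j$, so it lies inside the first.

A job of level $0\le j<H$ now stores matrices $B_j$, $M_j$, $Y_j$ and $R_j=B_{j+1}Y_j^+$. We prove the following by induction on time.

- **(I1)** $B_j^TB_j=I+O(\theta)$.
- **(I2)** $Z_{J_r}B_j=O(\theta^{\min\{r-j+2,K\}})$ for $j\le r<H$.
- **(I3)** $M_j=Z_{\mathcal C_j}B_j+O(\sigma\theta^{-2j})$.
- **(I4)** $Y_j^+=O(1)$ and $Z_{J_j}R_j=I+O(\theta)$.

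The next two lemmas assume these properties for all completed jobs.

**Lemma 12 (packing).** Let $h\in\{1,K\}$. Consider working jobs whose levels are nonnegative and congruent modulo $2h$. Suppose the job of level $j$ submits a vector $u_j$ that combines, with $O(1)$ coefficients, columns of its ancestors' matrices $B_r$ with $r\le j+h$. Then one query gives each job a vector $\hat u_j=u_j+O(\theta^{2h})$, together with the products of $\hat u_j$ with the rows in its core, up to error $O(\sigma\theta^{-2j})$.

*Proof.* Query $\sum_i\theta^iu_i$ and put $\hat u_j=\sum_{i\ge j}\theta^{i-j}u_i$. Let $\mathcal C$ be the core of the job of level $j$.

A submitting level $i<j$ satisfies $i+2h\le j$, so the ancestors used in $u_i$ have levels at most $i+h<j$. Their lifetimes contain the current round. By $(*)$ and (I3), their stored matrices give $Z_{\mathcal C}u_i$ up to error $O(\sigma\theta^{-2(i+h)})$.

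Subtract these estimates, multiplied by $\theta^i$, from rows $\mathcal C$ of the response, and divide by $\theta^j$. The result is $Z_{\mathcal C}\hat u_j$ with error

$$O\Big(\sigma\theta^{-j}+\sum_{i\le j-2h}\sigma\theta^{-j-i-2h}\Big)=O(\sigma\theta^{-2j}).\qquad∎$$

**Lemma 13 (refinement).** Take a job of level $a\ge-1$ that satisfies (I4), together with its ancestors. Let $s$ be an integer with $a+s\ge1$. Suppose that, for $a\le r<H$,

$$Z_{J_r}V=O(\theta^{\min\{r+s,K\}}),\qquad\rho_r=Z_{J_r}V+O(\theta^K).$$

Put $V'=V-\sum_iR_i\rho_i$, summed over $a\le i<H$ with $i+s<K$. Then $V'-V=O(\theta^{a+s})$, and $Z_{J_r}V'=O(\theta^{\min\{r+s+1,K\}})$ for $a\le r<H$.

*Proof.* Each $\rho_i$ in the sum is $O(\theta^{i+s})$, which gives the first claim. Fix $r$ and consider the terms of $Z_{J_r}V'$.

A term with $i>r$ is $O(\theta^{r+s+1})$. For $i<r$, property (I2) at level $i+1$ gives $Z_{J_r}R_i=O(\theta^{\min\{r-i+1,K\}})$. That term is therefore $O(\theta^{\min\{r+s+1,K\}})$.

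If $r+s<K$, then (I4) gives $Z_{J_r}V-Z_{J_r}R_r\rho_r=O(\theta^K+\theta^{r+s+1})$. Otherwise there is no term with $i=r$, and $Z_{J_r}V=O(\theta^K)$ already. ∎

**First half of a job.** A job of level $j\ge0$ submits the columns of $B_{j+1}$ through Lemma 12 with $h=1$. Keeping rows $J_j$, it obtains

$$Y_j=Z_{J_j}B_{j+1}+O(\theta^2).\tag{6}$$

We check (I4). Let $\Pi$ project onto $\ker Z_{\mathcal C_{j+1}}$, with $\Pi=I$ for the root. By Lemma 3(b), every set of rows of the current window has a right inverse of norm at most $\Gamma$. Thus (I2) gives $(I-\Pi)B_{j+1}=O(\theta)$. By (I1) and a dimension count, the columns of $\Pi B_{j+1}$ form a basis of this kernel, orthonormal up to $O(\theta)$.

Lemma 3(b) also shows that, for any $y$, some $v$ in the kernel satisfies $Z_{J_j}v=y$ and $\|v\|\le\Gamma\|y\|$. So $Z_{J_j}\Pi B_{j+1}$ has a right inverse of norm $O(1)$. The matrix $Y_j$ differs from $Z_{J_j}\Pi B_{j+1}$ by $O(\theta)$. Hence $Y_j$ has full row rank and $Y_j^+=O(1)$, and (6) gives (I4).

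**Second half of a job.** Let $N_j$ be an orthonormal basis of $\ker Y_j$, and put $V=B_{j+1}N_j$. By (6), $Z_{J_j}V=O(\theta^2)$.

If $j=H-1$, put $V'=V$. Otherwise apply Lemma 13 to the parent, with $a=j+1$ and $s=1-j$, taking $\rho_r$ to be rows $J_r$ of $M_{j+1}N_j$. Its hypotheses are (I2) and (I3) for the parent, and no query is needed. Since $V'-V=O(\theta^2)$, the matrix $V'$ satisfies (I1) and all the bounds in (I2), including the one for $r=j$.

The columns of $V'$ use only ancestors of level at most $j+K$, with $O(1)$ coefficients. Submit them through Lemma 12 with $h=K$. Store the returned vectors as $B_j$ and their estimated products as $M_j$. Then (I3) holds. Properties (I1) and (I2) persist because $B_j=V'+O(\theta^{2K})$.

**Output job.** Query the eight columns of $B_0$ directly to obtain $Y_{-1}$. Equation (6) and property (I4) hold as above. Let $v=B_0N_{-1}$, where $N_{-1}$ is a unit vector in $\ker Y_{-1}$.

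This vector satisfies the hypothesis of Lemma 13 with $a=-1$ and $s=2$. Apply the lemma $K-1$ times, each time obtaining all the $\rho_r$ from one direct query of the current vector. The final vector satisfies $\|v\|=1+O(\theta)$ and $Z_kv=O(\theta^K)$. Lemma 3(c) gives

$$\mathcal L_k(x_k)=O(\theta^{2K})=O\big(\sigma^{2K/(2H+K)}\big).$$

Since $H\le1+\log n/\log K$ and $K\ge\max\{4,\ell/140\}$, the exponent is at least $c\alpha$.

**Query count.** Each half of a level-$j$ job lasts $K^j$ rounds. In its first half, a job submits at most $8K$ vectors per round. There are two residue classes, so these submissions need at most $16K$ queries in all. In its second half, a job submits $8$ vectors per round. There are $2K$ classes, which again need at most $16K$ queries. The output job makes $K+7$ queries. The total is at most $33K+7\le35K$. ∎

## Appendix B. Proof of Theorem 8

When $w_k$ is chosen, at most $\ell$ queries have seen $z_k$. By Lemma 4(a), $\langle z_k,w_k\rangle$ is conditionally Gaussian with variance at least $\sigma^2/q$. Bounding its density gives $\frac12\le\sqrt{4q\epsilon/(\pi\sigma^2)}$. Therefore

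$$\sigma^2\le6q\epsilon.\tag{7}$$

Put $h=\lfloor\log n/\log(4q)\rfloor$. If $h<q$, then $\alpha\ge c$ and (7) proves the theorem. So assume $h\ge q$, in which case $q/h\le C\alpha$. Put $\tau=n^{25}(\epsilon+\sigma^2)$. By (7), it suffices to prove

$$\tau\ge n^{-15}\sigma^{30q/h}.\tag{8}$$

We may assume $\tau\le1$.

For an interval $\mathcal I$ of rounds, define

$$\Phi(\mathcal I)=\log\det\Big(I+\sigma^{-2}\sum_{u\text{ queried in }\mathcal I}uu^T\Big).$$

For adjacent intervals $S,\mathcal I$, put $D(S,\mathcal I)=\Phi(S)+\Phi(\mathcal I)-\Phi(S\cup\mathcal I)$. This measures the overlap between their queries. Writing the determinants in terms of Gram matrices, Fischer's inequality gives $D\ge0$. Hadamard's inequality gives $\Phi(\{k\})\le q\log(1+\sigma^{-2})\le3q\log(1/\sigma)$.

**Lemma 14.** Let $S=(t-P,t]$ and $\mathcal I=(t,t+L]$ lie among the $n$ given rounds, with $2qL\le P\le4qL$. Then

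$$\mathbb E\,D(S,\mathcal I)\ge L\big(\tfrac15\log(1/\tau)-q\log(98q)\big).$$

*Proof.* Put $Q=qL$, and let $U$ have the queries $u_1,\dots,u_Q$ of $\mathcal I$ as columns. The samples indexed by $S$ remain in the window throughout $\mathcal I$. Their responses form the $P\times Q$ matrix $Y=Z_SU+\sigma\Xi$, where $\Xi$ is standard Gaussian.

Let $G=U^TU+\sigma^2I$, and let $\lambda_1,\dots,\lambda_Q$ be the eigenvalues of $G^{-1}Y^TY/Q$. Let $\Pi$ project onto the range of $U$. We bound $\mathbb E\sum\log\lambda_i$ from both sides.

*Step 1: small overlap forces a large determinant.* Let $F_i=I+\sigma^{-2}\sum uu^T$, summed over the queries in $S\cup\mathcal I$ that precede $u_i$. Put $s_i^2=\sigma^2+u_i^TF_i^{-1}u_i$. By Lemma 4(a), column $i$ of $Y$ is conditionally Gaussian with covariance at least $s_i^2I$. It is thus the sum of an $\mathcal N(0,s_i^2I)$ vector and an independent vector.

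Its squared distance from the span of the earlier columns therefore stochastically dominates $s_i^2\chi^2_{Q+1}$. Here we use $P-Q+1\ge Q+1$ and the fact that a noncentral chi-squared variable dominates a central one. By Jensen's inequality,

$$\mathbb E\log\chi^2_{Q+1}\ge-\log\mathbb E(1/\chi^2_{Q+1})=\log(Q-1)\ge\log(Q/2).$$

The product of these squared distances is $\det(Y^TY)$. The matrix determinant lemma gives $\prod_is_i^2=\sigma^{2Q}e^{\Phi(S\cup\mathcal I)-\Phi(S)}$, while $\det G=\sigma^{2Q}e^{\Phi(\mathcal I)}$. Hence

$$\mathbb E\sum_i\log\lambda_i\ge-\mathbb E\,D(S,\mathcal I)-Q\log2.\tag{9}$$

*Step 2: the eigenvalues are not large on average.* Since $UG^{-1}U^T\preceq\Pi$ and $\sigma^2G^{-1}\preceq I$,

$$Q\sum_i\lambda_i\le2\|Z_S\Pi\|_F^2+2\|\Xi\|_F^2.$$

For $i\in S$, Lemma 4(b) applied to $S\cup\mathcal I$ gives $\mathbb E\|\Pi z_i\|^2\le q(P+L)\le5qQ$. So the right-hand side has expectation at most $12qPQ\le48qQ^2$. Jensen's inequality yields

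$$\mathbb E\sum_i\log(1+\lambda_i)\le Q\log(49q).\tag{10}$$

*Step 3: accurate outputs force many small eigenvalues.* Let $Z'$ have rows $z_{k+1}$, $k\in\mathcal I$. By Lemma 4(b), $\mathbb E\|Z'\Pi\|_F^2\le LQ\le n^2$. Also $\mathbb E\|\Xi\|_F^2=PQ\le n^2$. Both norms are therefore at most $10n$ with probability at least $0.98$.

Call $k\in\mathcal I$ *good* if this event holds, $\mathcal L_k(x_k)\le\epsilon$, and $|\langle z_{k+1},w_k\rangle|\ge1/10$. This inner product is standard normal, so the last condition fails with probability at most $0.08$. The number $g$ of good rounds thus satisfies $\mathbb Eg\ge2L/5$.

Let $X$ have the good vectors $w_k$ as columns, and put $T=(\langle z_{k+1},w_{k'}\rangle)$, with $k,k'$ ranging over the good rounds. Then $\|T\|_F\le10n^{3/2}\le n^3$. The entries with $k'>k$ are entries of $Z_{k'}w_{k'}$, so together they have Frobenius norm at most $\sqrt{2n\epsilon}\le n^{-7}/2$.

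Setting those entries to zero leaves a triangular matrix. Its determinant has absolute value at least $10^{-g}\ge n^{-2g}$, and its norm is at most $n^3$. At least $g/2$ of its singular values must therefore be at least $n^{-7}$.

It follows that $\|T\gamma\|\ge n^{-7}\|\gamma\|/2$ on a subspace of dimension at least $g/2$. Since $\|T\gamma\|\le10n\|X\gamma\|$, we have $\|X\gamma\|\ge n^{-10}\|\gamma\|$ there. The columns of $X$ are columns of $U$, so we may pad $\gamma$ with zeros to a vector in $\mathbb R^Q$. On this subspace,

$$\gamma^TG\gamma\ge n^{-20}\|\gamma\|^2,\qquad\|Y\gamma\|^2\le\big(\sqrt{2n\epsilon}+10n\sigma\big)^2\|\gamma\|^2\le n^5(\epsilon+\sigma^2)\|\gamma\|^2.$$

By the Courant–Fischer theorem, at least $g/2$ of the $\lambda_i$ are at most $\tau$. Consequently

$$\sum_i\log\lambda_i\le\frac g2\log\tau+\sum_i\log(1+\lambda_i).$$

Take expectations and combine with (9) and (10). ∎

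To finish, take $N=(4q)^h\le n$ consecutive rounds among those given. Divide them recursively into $4q$ equal blocks, down to single rounds. For each block $\mathcal I$ below the top, let $S$ be the union of its earlier siblings. The sum of the overlaps telescopes:

$$\sum_{\mathcal I}D(S,\mathcal I)=\sum_k\Phi(\{k\})-\Phi(\text{all }N\text{ rounds})\le3Nq\log(1/\sigma).$$

Every term is nonnegative. Lemma 14 applies to the last $2q$ children of each interval that is divided. At each of the $h$ levels, these blocks cover $N/2$ rounds. Taking expectations gives

$$\frac{hN}2\Big(\frac15\log\frac1\tau-q\log(98q)\Big)\le3Nq\log\frac1\sigma.$$

Finally, $2\le q\le h$ implies $5q\log(98q)\le15h\log(4q)\le15\log n$. This proves (8), and hence the theorem. ∎
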